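\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\Iopt}{I_{\rm OPT}}
\newcommand{\Ia}{I_{\text{\rm IR-BF-A}}}

\begin{document}

\title{A Short Proof of the 0.39-Bit Bound for Scalar Coding Over MISO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a constant multiple-input single-output Gaussian channel known to the receiver, randomly beamformed Alamouti modulation falls short of the white-input mutual information by at most $0.39005\ldots$ bits/symbol, whatever the SNR and the number $M\geq2$ of antennas. This note gives a short, self-contained proof of this result of Domanovitz and Erez, including its tightness for the scheme. Antennas are removed one at a time, and a one-line computation shows that the high-SNR cost of passing from $k+1$ to $k$ of them is $1/k-\ln(1+1/k)$ nats. These are the terms of Euler's series for his constant. Neither the density of the beamforming gain nor any special function is needed.
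\end{abstract}

\section{Introduction}
Consider a multiple-input single-output (MISO) link with $M\geq2$ transmit antennas, whose output at time $t$ is
\begin{align}
y_t=\bh^T\boldsymbol{x}_t+n_t .
\end{align}
The vector $\bh\in\mathbb{C}^M$ is fixed and nonzero, and only the receiver knows it. The noise is i.i.d.\ circularly-symmetric complex Gaussian of variance $N_0$, the input has total power $\varepsilon_s$, and $\SNR=\varepsilon_s/N_0$. Absorbing a scale factor into the SNR, we take $\|\bh\|^2=M$. A white Gaussian input then attains the white-input (WI) mutual information
\begin{align}
\Iopt(\SNR)=\log_2(1+\SNR).
\end{align}

Narula, Trott and Wornell \cite{Narula} showed that a scalar code sent along one random beam comes within about $0.833$ bits/symbol of $\Iopt$. Domanovitz and Erez \cite{DE} reduced this to about $0.39$ bits/symbol by sending Alamouti modulation \cite{Alamouti} along two random orthogonal beams. The worst-case gap of their scheme, over all $M$, $\bh$ and $\SNR$, is
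\begin{align}
\Delta=1-(1-\gamma)\log_2e=0.39005\ldots\ \text{bits/symbol},
\label{eq:const}
\end{align}
where $\gamma=0.5772\ldots$ is Euler's constant.\footnote{In \cite{DE} the letter $\gamma$ stands for our $\gamma\log_2e$, and the gap is also quoted as $\sim1.1$ dB. The exact equivalent of (\ref{eq:const}) is $1.174\ldots$ dB, which is shown below to be sharp for the scheme.} Wu, Ma and So \cite{WMS} obtained the same constant for closely related multicast schemes.

Both derivations find the density of the beamforming gain and integrate a logarithm against it. Here we instead write the logarithm of the gain as a telescoping sum, with one term for each discarded antenna. Each term is a shifted exponential variable, so its mean can be read off. The worst-case gap for each $M$, its growth with $M$, and the limit (\ref{eq:const}) all come from this one sum. The contribution is this shorter argument. The result and the individual tools are known, and are credited below.

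Section~\ref{sec:scalar} fixes the performance measure. Section~\ref{sec:review} recalls the two components of the scheme and the existing derivations. Section~\ref{sec:main} proves the bound from two short lemmas, and Section~\ref{sec:conc} concludes.

\section{Scalar Coding}
\label{sec:scalar}
In scalar coding \cite{Narula}, linear processing at the two ends of the link presents the encoder and decoder with a single-antenna channel. For the schemes treated here, that channel is
\begin{align}
\bar y=\sqrt{V}\,x+\bar n ,
\label{eq:siso}
\end{align}
where $x$ has power $\varepsilon_s$ and $\bar n$ is distributed as $n_t$. The gain $V$ is random because the transmitter randomizes its beams. It is drawn anew in each modulation block and is known to the receiver. As in \cite{Narula,DE}, performance is measured by the ergodic mutual information
\begin{align}
I(\SNR)=E\left[\log_2(1+\SNR\cdot V)\right].
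\label{eq:ergodic}
\end{align}
The loss in bits is $\Iopt(\SNR)-I(\SNR)$. The loss in power is at most $10\log_{10}c$ dB if $I(\SNR)\geq\Iopt(\SNR/c)$ at every SNR.

\section{Review of Known Results}
\label{sec:review}

\subsection{Randomized Beamforming}
Let $\mathbf{B}$ be a uniformly (Haar) distributed $M\times M$ unitary matrix, known at both ends. Its columns $\boldsymbol{b}_1,\ldots,\boldsymbol{b}_M$ act as virtual antennas with coefficients $\tilde h_i=\bh^T\boldsymbol{b}_i$. The scheme of \cite{Narula} uses only the first, so that $V=|\tilde h_1|^2$.

The vector $\tilde\bh=\mathbf{B}^T\bh$ has norm $\sqrt M$ and a unitarily invariant law. It is therefore uniform on the sphere of that radius, whatever $\bh$ is. The same holds for $\sqrt M\boldsymbol{g}/\|\boldsymbol{g}\|$, where $\boldsymbol{g}$ has i.i.d.\ standard complex Gaussian entries. In computing expectations we may thus use the standard representation
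\begin{align}
|\tilde h_i|^2=\frac{Z_i}{S_M/M},\qquad S_k=Z_1+\cdots+Z_k,
\label{eq:gauss}
\end{align}
where the $Z_i=|g_i|^2$ are independent exponential variables of mean one.

\subsection{Alamouti Modulation}
Given two antennas with coefficients $\tilde h_1,\tilde h_2$, Alamouti modulation \cite{Alamouti} conveys symbols $x_1,x_2$ by transmitting in turn the columns of
\begin{align}
\mathbf{X}=\frac{1}{\sqrt2}\begin{bmatrix}x_1&x_2^*\\x_2&-x_1^*\end{bmatrix}.\nonumber
\end{align}
The two outputs satisfy
\begin{align}
\begin{bmatrix}y_1\\y_2^*\end{bmatrix}
=\mathbf{H}\begin{bmatrix}x_1\\x_2\end{bmatrix}+\begin{bmatrix}n_1\\n_2^*\end{bmatrix},
\qquad
\mathbf{H}=\frac{1}{\sqrt2}\begin{bmatrix}\tilde h_1&\tilde h_2\\-\tilde h_2^*&\tilde h_1^*\end{bmatrix}.\nonumber
\end{align}
The matrix $\mathbf{H}$ is $\sqrt V$ times a unitary matrix, where
\begin{align}
V=\frac{|\tilde h_1|^2+|\tilde h_2|^2}{2}.
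\label{eq:alamouti}
\end{align}
Undoing the unitary factor leaves two uses of the channel (\ref{eq:siso}).

\subsection{Comparison of Different Derivations}
Domanovitz and Erez \cite{DE} start from a quoted formula for the density of the projection of a random point of a sphere. They differentiate the gap to show that it grows with the SNR, pass to the limit in an integral, first in the SNR and then in $M$, and integrate by parts. That $M\to\infty$ is the worst case is observed numerically there.

Wu, Ma and So \cite{WMS} also combine monotonicity in the SNR with an explicit density. The gain of their elliptic Alamouti scheme of rank $r$ has the law of the present gain for $M=2r$. They evaluate its high-SNR gap as $\sum_{k=1}^{2r-1}1/k-\ln r-1$ nats, by a binomial expansion and two identities for alternating binomial sums \cite[Sec.~3.2]{WMSreport}. This is (\ref{eq:DeltaM}) below for even $M$.

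The shortest earlier route that we know of is implicit in work of Nafkha and Bonnefoi on optical channels. For $M\geq3$, their bound \cite[Thm.~2]{NB}, taken with one input mode and two output modes out of $M$, amounts to the first inequality in (\ref{eq:bound}) below. They use Jensen's inequality to reduce the problem to a logarithmic moment, a device that appears earlier in \cite{Oyman}. To evaluate that moment they quote three facts: a beta law from multivariate statistics, the logarithmic moment of a beta variable in terms of the digamma function, and the values of that function at the integers.

We keep the Jensen step. The three quoted facts are replaced by the single line (\ref{eq:tail}).

\section{Randomly Beamformed Alamouti}
\label{sec:main}
The isotropic randomly beamformed Alamouti (IR-BF-A) scheme of \cite{DE} transmits $[\boldsymbol{b}_1\ \boldsymbol{b}_2]\mathbf{X}$, with a fresh $\mathbf{B}$ in each block. By (\ref{eq:gauss}) and (\ref{eq:alamouti}), its mutual information $\Ia(\SNR,M)$ is given by (\ref{eq:ergodic}) with
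\begin{align}
V=\frac{S_2/2}{S_M/M}.
\label{eq:V}
\end{align}
Write $\Delta(\SNR,M)=\Iopt(\SNR)-\Ia(\SNR,M)$ for the gap. We need two lemmas, whose proofs take a few lines each and are given in the Appendix.

\vspace{2mm}
\begin{lemma}
\label{lem:step}
The partial sums $S_k$ of independent exponential variables of mean one satisfy $E[\ln(S_{k+1}/S_k)]=1/k$ for every $k\geq1$.
\end{lemma}

\vspace{2mm}
\begin{lemma}
\label{lem:jensen}
Let $V$ be a positive random variable with $E|\ln V|<\infty$, and let $L=-E[\ln V]$. Then $E[\ln(1+sV)]\geq\ln(1+se^{-L})$ for every $s>0$, and $\ln(1+s)-E[\ln(1+sV)]\to L$ as $s\to\infty$.
\end{lemma}
\vspace{2mm}

Define
\begin{align}
\delta_k=\frac1k-\ln\left(1+\frac1k\right),\qquad
\Delta_M=\frac{1}{\ln2}\sum_{k=2}^{M-1}\delta_k ,
\label{eq:DeltaM}
\end{align}
the sum being empty for $M=2$.

\vspace{2mm}
\begin{theorem}
\label{thm:main}
For every $M\geq2$, every $\bh$ with $\|\bh\|^2=M$ and every $\SNR>0$,
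\begin{align}
\Ia(\SNR,M)\geq\Iopt\left(2^{-\Delta_M}\SNR\right)\geq\Iopt(\SNR)-\Delta_M .
\label{eq:bound}
\end{align}
Moreover, $\Delta(\SNR,M)\to\Delta_M$ as $\SNR\to\infty$, and $\Delta_M$ increases strictly with $M$ to the constant $\Delta$ of (\ref{eq:const}). Consequently,
\begin{align}
\sup_{M\geq2,\ \SNR>0}\Delta(\SNR,M)=1-(1-\gamma)\log_2e .\nonumber
\end{align}
\end{theorem}
\vspace{2mm}

\begin{IEEEproof}
By (\ref{eq:V}),
\begin{align}
-\ln V=\ln\frac{S_M}{M}-\ln\frac{S_2}{2}
=\sum_{k=2}^{M-1}\left(\ln\frac{S_{k+1}}{S_k}-\ln\frac{k+1}{k}\right).
\label{eq:telescope}
\end{align}
By Lemma~\ref{lem:step}, the term with index $k$ is integrable with mean $\delta_k$, and $\delta_k>0$ because $\ln(1+x)<x$ for $x>0$. Lemma~\ref{lem:jensen} therefore applies with $L=\Delta_M\ln2\geq0$. It gives the first inequality in (\ref{eq:bound}) and the high-SNR limit. The second inequality is $1+as\geq a(1+s)$ for $a=2^{-\Delta_M}\leq1$.

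Finally, $\sum_{k=1}^{n}\delta_k=\sum_{k=1}^n1/k-\ln(n+1)$ tends to $\gamma$, by the definition of Euler's constant. Since the terms are positive, $\Delta_M\ln2$ increases strictly to $\gamma-\delta_1=\gamma-1+\ln2$, which is $\Delta\ln2$.
\end{IEEEproof}
\vspace{2mm}

The first inequality in (\ref{eq:bound}) bounds the loss in power, for all $M$, by the factor $2^{\Delta}=2e^{\gamma-1}$, or $1.174\ldots$ dB. No smaller factor $c$ serves for all $M$, since $\Ia(\SNR,M)-\Iopt(\SNR/c)$ tends to $\log_2c-\Delta_M$ at high SNR.

The same proof gives the bound of \cite{Narula}. With a single beam, $V=S_1/(S_M/M)$, so the sum (\ref{eq:telescope}) starts at $k=1$. The worst-case gap is then the whole series: $\gamma$ nats, or about $0.833$ bits.

Monotonicity of the gap in the SNR, established in \cite[Lemma~2]{DE} and \cite[Fact~2]{WMS}, was not needed above, but it too can be had without differentiation. With $p=\SNR/(1+\SNR)$, the gap equals $D(p)=-E[\log_2(1-p+pV)]$. This function is convex and vanishes at $0$. It is nonnegative by Jensen's inequality, as $E[V]=1$ by symmetry. Hence $D(p)\leq(p/q)D(q)\leq D(q)$ for $0<p<q<1$.

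\section{Conclusion}
\label{sec:conc}
The worst-case gaps of randomized beamforming, with and without Alamouti modulation, are sections of one positive series, $\gamma=\sum_{k\geq1}\delta_k$, in which $\delta_k$ is the price of going from $k+1$ virtual antennas to $k$. In the limit of many antennas, a single beam pays for every term. Alamouti modulation stops at two virtual antennas and saves the first term, $1-\ln2$ nats or about $0.443$ bits. This accounts for the improvement from $0.833$ to $0.390$ bits/symbol.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:step}}
An exponential variable $Z$ of mean one satisfies $\Pr(Z>a)=e^{-a}$ and $E[e^{-aZ}]=1/(1+a)$ for $a\geq0$. Apply the first identity to $Z_{k+1}$ given $S_k$, and the second to each of the $k$ independent summands of $S_k$. For $t\geq0$ this gives
\begin{align}
\Pr\left(\ln\frac{S_{k+1}}{S_k}>t\right)
=\Pr\left(Z_{k+1}>(e^t-1)S_k\right)
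=E\left[e^{-(e^t-1)S_k}\right]=e^{-kt}.
\label{eq:tail}
\end{align}
Thus $\ln(S_{k+1}/S_k)$ is exponential with mean $1/k$.\footnote{The law of these ratios is classical in the theory of order statistics \cite{Malmquist,Renyi}. They are also independent, a fact that is not needed here.}

\subsection{Proof of Lemma~\ref{lem:jensen}}
The function $x\mapsto\ln(1+se^x)$ is convex, since its slope $1-1/(1+se^x)$ increases. Jensen's inequality, applied at $x=\ln V$, gives the bound.

The ratio $(1+sV)/(1+s)$ lies between $1$ and $V$, so its logarithm is at most $|\ln V|$ in absolute value. The ratio tends to $V$ as $s\to\infty$, and the limit follows by dominated convergence.

\end{document}
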